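# A Short Proof of the Statistical Guarantees for Soft State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft state aggregation describes a large Markov chain through a few latent meta-states. Duan, Ke and Wang gave a spectral algorithm that learns this model from one trajectory. They proved that it recovers the aggregation distributions, the disaggregation distributions and the anchor states. We give a short, self-contained proof of these guarantees. The entry-wise singular vector analysis, which takes up much of the original argument, reduces to two properties of the empirical Gram matrix: its entries are nonnegative and its rows are short. The only concentration inequality we quote is the matrix Bernstein inequality for independent summands. For $p$ states, $n$ transitions and mixing time $\tau_*$, the proof also removes a factor $1+p\sqrt{\tau_*/n}$ from both estimation errors, with the same algorithm and assumptions.

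## 1 Introduction

State aggregation makes a large Markov system tractable by routing its transitions through $r$ meta-states. In the soft version, the transition matrix factors as $P=UV^\top$. The rows of $U$ and the columns of $V$ are probability distributions, and the task is to estimate them from a trajectory.

Duan, Ke and Wang [1] solved this problem when every meta-state has an anchor state. Their main result (Theorems 3–5 of [1]) bounds the errors for $V$ and $U$ and guarantees exact recovery of the anchor states. Their algorithm divides singular vectors coordinate by coordinate, so the analysis must control every coordinate despite the dependence in the data.

The proof in [1] does this with two perturbation expansions for a symmetric dilation. It imports one Markov chain concentration inequality from [13] and proves a second by a martingale argument. Three corollaries then adapt these inequalities to the random normalization in the algorithm. In this paper we show that much less is needed.

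**Our contributions.**

1. We replace the two expansions by two one-paragraph arguments. The leading singular vector is controlled by iterating a coordinate-wise inequality. The others are controlled by reading one identity in two norms.
2. We derive all stochastic estimates from one lemma, which reduces the chain to independent samples. One telescoping identity handles the normalization.
3. We obtain the main result of [1] in full, including its dependence on $r$, $\tau_*$ and logarithmic factors. Both error bounds improve by the factor $1+p\sqrt{\tau_*/n}$, and the bound for $U$ improves by a further factor $r$.

**Connection to literature.** Our treatment of the leading vector adapts an idea of Mitra [8], who studied the top eigenvector of a random graph through powers of the observed matrix. A power iteration of length about $\log r$ also appears in [1]. There it uses the population matrix and needs a concentration estimate for each term.

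Our bound for the other vectors is of the type developed by Cape, Tang and Priebe [2] and by Pensky [9], who also points out the gain from symmetrizing the problem. Gram matrices are used in the same way for topic models [5, 6], where the documents are independent. Stojanovic, Jedra and Proutiere [10] prove row-wise bounds for Markov data by Poisson approximation and leave-one-out analysis. They decompose each thinned subsample separately, whereas the algorithm here decomposes the full count matrix.

Thinning a mixing sequence is classical [12] and is used in [1, 10, 13]. The normalization and the simplex geometry come from [4, 5]. Lemma A.1(i)–(iii) and the outline of Appendix C follow [1]. We prove everything we use, apart from the standard facts stated in Appendix A.

## 2 The Model and Its Anchor States

Let $X_0,\dots,X_n$, with $n\ge2$, be an ergodic Markov chain on $p$ states with any initial distribution. Its transition matrix is
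$$P=UV^\top,\qquad U,V\in\mathbb R_+^{p\times r},\qquad U\mathbf 1_r=\mathbf 1_p,\qquad V^\top\mathbf 1_p=\mathbf 1_r .$$
The rows $u_i$ of $U$ are the aggregation distributions. The columns $V_k$ of $V$ are the disaggregation distributions. State $j$ is an *anchor state* of meta-state $k$ if $V_{jk}$ is the only nonzero entry in row $j$ of $V$. Let $\mathcal A^*$ be the set of anchor states.

**Assumption 1.** Every meta-state has an anchor state.

Let $\pi$ be the stationary distribution, and put $\Pi=\operatorname{diag}(\pi)$ and $\nu=U^\top\pi$. At stationarity, a transition into $j$ passes through meta-state $k$ with probability $\zeta_j(k)=\nu_kV_{jk}/\pi_j$. Define
$$\delta=\min_{j\notin\mathcal A^*}\big(1-\max_k\zeta_j(k)\big),\qquad \tau_*=\min\big\{k\ge1:\max_i\|(P^k)_{i,\cdot}-\pi^\top\|_1\le\tfrac12\big\},$$
with $\delta=1$ if all states are anchors.

## 3 The Algorithm and the Ideas of the Proof

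Let $N_{ij}$ count the transitions from $i$ to $j$. Put $\hat\pi=N^\top\mathbf 1_p/n$ and $\hat P=\operatorname{diag}(N\mathbf 1_p)^{-1}N$.

**Algorithm 1** (from [1]). The inputs are $N$, $r$ and a threshold $\delta_0$.

1. Compute the top right singular vectors $\hat h_1,\dots,\hat h_r$ of $N\operatorname{diag}(\hat\pi)^{-1/2}$, with $\hat h_1\ge0$. Set $\hat d_j=(\hat h_2(j),\dots,\hat h_r(j))/\hat h_1(j)$.
2. Apply a vertex finding routine to $\hat d_1,\dots,\hat d_p$ to get $\hat b_1,\dots,\hat b_r$.
3. Let $\hat w_j^*$ minimize $\|\hat d_j-\sum_kw(k)\hat b_k\|^2+(1-\sum_kw(k))^2$ over $w\in\mathbb R^r$. Let $\hat w_j$ be its positive part, rescaled to sum to one.
4. Let $\hat Y$ have rows $\hat\pi_j^{1/2}\hat h_1(j)\,\hat w_j^\top$. Rescale its columns to sum to one to get $\hat V$.
5. Return $\hat V$, $\hat U=\hat P\hat V(\hat V^\top\hat V)^{-1}$ and $\mathcal A=\{j:\max_k\hat w_j(k)\ge1-\delta_0\}$.

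The $\hat h_k$ are eigenvectors of a Gram matrix $\hat S$. Scale it so that its top $r$ eigenvalues have order one. Let $S$ be its population version, with eigenvectors $h_k$, and let $\varepsilon$ be the noise level.

*Insight 1: Nonnegativity controls the leading vector.* A nonnegative matrix preserves coordinate-wise inequalities. Suppose one power step with $\hat S$ changes every coordinate of $h_1$ by a factor $1\pm O(\varepsilon)$. Then $k$ steps change it by $1\pm O(k\varepsilon)$, and logarithmically many steps bring it close to $\hat h_1$.

*Insight 2: Short rows control the other vectors.* The rows of $\hat S$ have length $O(\sqrt{r/p}+\varepsilon^2)$. At the sample size assumed in [1], this is $O(\sqrt{r/p})$, as for $S$ itself. One multiplication by $\hat S$ therefore turns a spectral norm bound into a row-wise bound.

*Insight 3: Concentration is needed only against fixed matrices.* The difference $\hat S-S$ can be expanded so that every noise factor has only deterministic factors to its right. The random factors to its left have bounded row sums, so they cost only a constant.

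## 4 Main Statistical Results

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Pi P\Pi^{-1/2}$. Fix corresponding right singular vectors $h_1,\dots,h_r$, with $h_1\ge0$. We assume the regularity conditions of [1]:

- (a) $c_1/p\le\pi_j\le C_1/p$ for all $j$.
- (b) $\nu_k\le\bar C_1/r$ for all $k$.
- (c) $\lambda_{\min}(U^\top U)\ge c_2p/r$ and $\lambda_{\min}(V^\top V)\ge c_2r/p$.
- (d) $\sigma_1-\sigma_2\ge c_3p^{-1/2}$.
- (e) The largest entry of $U^\top PV$ is at most $C_4$ times its smallest entry.

Fix any $c_0>0$. "With high probability" means with probability at least $1-n^{-c_0}$. The constants $c,C,c',C'$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $c_0$ and the constants in the assumptions. A tilde hides logarithmic factors. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{2,\infty}$ for the largest Euclidean row norm. Set
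$$\varepsilon=\sqrt{\frac{\tau_*p}{n}}\,\log n,\qquad \kappa=\sqrt{\frac rp}+\varepsilon^2,\qquad \eta=\varepsilon\sqrt r\,\log(2r).$$

### 4.1 Row-wise bounds for singular vectors

**Theorem 1** (Leading vector). *Assume (a)–(e). Let $q\ge2$ satisfy $\varepsilon\log q\le c$. With high probability,*
$$\|\hat h_1-h_1\|_\infty\lesssim\varepsilon\Big(\frac{\log q}{\sqrt p}+\frac\kappa q\Big).$$

**Theorem 2** (Blocks of vectors). *Assume (a)–(e) and $\varepsilon\le c$. For $1\le s\le t\le r$, let $H_*=[h_s,\dots,h_t]$ and $\hat H_*=[\hat h_s,\dots,\hat h_t]$. Suppose $\Delta_*=\min\{\sigma_{s-1}-\sigma_s,\sigma_t-\sigma_{t+1}\}>0$, where $\sigma_0=\infty$ and $\sigma_{r+1}=0$. With high probability, some orthogonal $\Omega$ satisfies*
$$\|\hat H_*\Omega-H_*\|_{2,\infty}\lesssim\frac{\varepsilon\kappa}{\sqrt p\,\Delta_*}.$$

Taking $q=2r$ and $(s,t)=(2,r)$ gives the two singular vector bounds proved in Appendix B of [1], with the remainder $\varepsilon^2$ improved to $\varepsilon^3$.

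The main text of [1] prints these two auxiliary bounds in a stronger form than its appendix establishes. The choice $q=2p$ gives the printed Theorem 1. Our Theorem 2 gives the printed Theorem 2 when $n=\tilde\Omega(\tau_*p^{3/2}r^{-1/2})$, which covers the whole range of the main result. We neither prove nor need that form for smaller $n$.

### 4.2 Guarantees for soft state aggregation

As in [1], the vertex finding routine is assumed to be stable.

**Assumption 2.** If $d_1,\dots,d_p$ lie in a simplex and include its vertices $b_1,\dots,b_r$, then the output on $\hat d_1,\dots,\hat d_p$ satisfies $\max_k\|\hat b_k-b_k\|\le C_5\max_j\|\hat d_j-d_j\|$ after relabeling.

**Theorem 3** (Main theorem). *Assume (a)–(e), Assumptions 1 and 2, and*
$$n\ge C\tau_*\big(p^{3/2}r^{-1/2}+pr\log^2(2r)\big)\log^2n.\tag{1}$$
*With high probability, after relabeling the meta-states:*

- *(i) $\ \frac1r\sum_{k}\|\hat V_k-V_k\|_1\lesssim\eta$.*
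- *(ii) $\ \frac1p\sum_{i}\|\hat u_i-u_i\|_1\lesssim\sqrt r\,\eta$.*
- *(iii) $\ \mathcal A=\mathcal A^*$ whenever $C'\eta\le\delta_0\le c'\delta$.*

This contains Theorems 3–5 of [1] and their explicit versions, Theorems C.4–C.6. The estimation results there assume $n\ge C\tau_*p^{3/2}r\log^2(2r)\log^2n$, which implies (1). They bound the errors in (i) and (ii) by
$$\tilde O\Big(\big(1+p\sqrt{\tau_*/n}\big)\sqrt{\tau_*pr/n}\Big)\quad\text{and}\quad\tilde O\Big(r^{3/2}\big(1+p\sqrt{\tau_*/n}\big)\sqrt{\tau_*pr/n}\Big),$$
whereas $\eta=\tilde O(\sqrt{\tau_*pr/n})$. The anchor result there assumes $\delta_0\le c\delta$ and a sample size larger by the factor $\delta_0^{-2}$. That sample size implies both (1) and $C'\eta\le\delta_0$.

## References

1. Y. Duan, Z. T. Ke and M. Wang. State aggregation learning from Markov transition data. *NeurIPS*, 2019. arXiv:1811.02619.
2. J. Cape, M. Tang and C. E. Priebe. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. arXiv:1705.10735.
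3. C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.
4. J. Jin. Fast community detection by SCORE. *Ann. Statist.* 43, 2015.
5. Z. T. Ke and M. Wang. Using SVD for topic modeling. arXiv:1704.07016.
6. Z. T. Ke and J. Wang. Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.
7. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
8. P. Mitra. Entrywise bounds for eigenvectors of random graphs. *Electron. J. Combin.* 16(1), R131, 2009.
9. M. Pensky. Davis–Kahan theorem in the two-to-infinity norm and its application to perfect clustering. arXiv:2411.11728.
10. S. Stojanovic, Y. Jedra and A. Proutiere. Spectral entry-wise matrix estimation for low-rank reinforcement learning. arXiv:2310.06793.
11. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
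12. B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.
13. A. Zhang and M. Wang. Spectral state compression of Markov processes. arXiv:1802.02920.

# Appendices

## A Preliminaries

**Notation.** Put
$$K=p\Pi P,\qquad R=(p\Pi)^{-1/2},\qquad S=RK^\top KR,$$
$$\hat K=pN/n,\qquad \hat R=\operatorname{diag}(p\hat\pi)^{-1/2},\qquad \hat S=\hat R\hat K^\top\hat K\hat R .$$
By stationarity, $K\mathbf 1_p=K^\top\mathbf 1_p=p\pi$. So by (a), the row and column sums of $K$ and the diagonal entries of $R$ are $\asymp1$. The matrix $S$ has eigenvectors $h_k$ and eigenvalues $\lambda_k=p\sigma_k^2$. The matrix $\hat S$ has eigenvectors $\hat h_k$ and eigenvalues $\hat\lambda_k$. Write $H=[h_1,\dots,h_r]$ and $\hat H=[\hat h_1,\dots,\hat h_r]$.

**Standard facts.** We use the Perron–Frobenius theorem, Weyl's inequality $|\hat\lambda_k-\lambda_k|\le\|\hat S-S\|$, and the following.

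- *Norms.* We have $\|AB\|_{2,\infty}\le\|A\|_{2,\infty}\|B\|$. If $A\ge0$ has row sums at most $a$ and column sums at most $b$, then $\|A\|\le\sqrt{ab}$ and $\|AB\|_{2,\infty}\le a\|B\|_{2,\infty}$.
- *Davis–Kahan* [3]. If $\lambda_s,\dots,\lambda_t$ are at distance at least $g$ from the other eigenvalues of $S$, then $\|\hat H_*\Omega-H_*\|\le2^{3/2}\|\hat S-S\|/g$ for some orthogonal $\Omega$.
- *Mixing* [7, Section 4.5]. Each row of $P^{k\tau_*}$ is within $2^{-k}$ of $\pi$ in total variation.
- *Matrix Bernstein* [11, Theorem 1.6]. Let $A_1,\dots,A_m$ be i.i.d. centered $d\times d'$ matrices with $\|A_i\|\le b$ and $\|\mathbb EA_iA_i^\top\|,\|\mathbb EA_i^\top A_i\|\le v$. Then
$$\mathbb P\Big(\Big\|\frac1m\sum_iA_i\Big\|\ge x\Big)\le(d+d')\exp\Big(-\frac{mx^2/2}{v+bx/3}\Big).$$

**A preliminary lemma.** The following population estimates are proved in Appendix D.

**Lemma A.1.** *Under (a)–(e):*

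- *(i) $\nu_k\asymp1/r$, and the row sums of $V$ are $\asymp r/p$.*
- *(ii) The singular values of $U$ are $\asymp\sqrt{p/r}$ and those of $V$ are $\asymp\sqrt{r/p}$. Also $\lambda_1,\dots,\lambda_r\asymp1$.*
- *(iii) $\|K\|_{2,\infty},\ \|K^\top\|_{2,\infty},\ \|H\|_{2,\infty}\lesssim\sqrt{r/p}$.*
- *(iv) $h_1(j)\asymp p^{-1/2}$ for all $j$.*

## B Proof of the Singular Vector Bounds

Sections B.2 and B.3 show that, if $\varepsilon\le c$, then with high probability
$$\|\hat S-S\|\lesssim\varepsilon,\qquad\|\hat P-P\|\lesssim\varepsilon,\tag{B.1}$$
$$\|(\hat S-S)A\|_{2,\infty}\lesssim\varepsilon\|A\|_{2,\infty}\quad\text{for }A\in\{h_1,H\},\tag{B.2}$$
$$\|\hat S\|_{2,\infty}\lesssim\kappa,\qquad\max_j|\hat\pi_j/\pi_j-1|\lesssim\varepsilon.\tag{B.3}$$
All three theorems follow deterministically on this event.

### B.1 Deterministic analysis

By Weyl's inequality, $\hat\lambda_1,\dots,\hat\lambda_r\asymp1$. By Lemma A.1(ii), $\lambda_k-\lambda_{k+1}\asymp\sqrt p\,(\sigma_k-\sigma_{k+1})$ for $k\le r$.

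**Proof of Theorem 1.** Let $T=\hat S/\hat\lambda_1$. By (B.2), Weyl's inequality and Lemma A.1(iv),
$$(1-C\varepsilon)h_1\le Th_1\le(1+C\varepsilon)h_1$$
coordinate-wise. Since $T$ has nonnegative entries, we may iterate to get $(1-C\varepsilon)^kh_1\le T^kh_1\le(1+C\varepsilon)^kh_1$. Hence, whenever $k\varepsilon\lesssim1$,
$$\|T^kh_1-h_1\|_\infty\lesssim k\varepsilon/\sqrt p .$$
Let $\alpha=\hat h_1^\top h_1\ge0$. By (d) and Davis–Kahan, $\|h_1-\alpha\hat h_1\|\lesssim\varepsilon$ and $1-\alpha\lesssim\varepsilon$. The matrix $T$ fixes $\hat h_1$. By (d) and Weyl's inequality, its norm on $\hat h_1^\perp$ is $\hat\lambda_2/\hat\lambda_1\le\rho$ for a constant $\rho<1$. Since $h_1-\alpha\hat h_1\in\hat h_1^\perp$,
$$\|T^kh_1-\alpha\hat h_1\|_\infty\le\|T\|_{2,\infty}\,\|T^{k-1}(h_1-\alpha\hat h_1)\|\lesssim\kappa\rho^{k-1}\varepsilon .$$
Choose $k\asymp\log q$ with $\rho^{k-1}\le1/q$. The last two displays give the claimed bound for $\alpha\hat h_1-h_1$. To finish, use $\alpha(\hat h_1-h_1)=(\alpha\hat h_1-h_1)+(1-\alpha)h_1$. ∎

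**Proof of Theorem 2.** Let $\gamma=\sqrt p\,\Delta_*\lesssim1$. Davis–Kahan gives an $\Omega$ for which $Z=\hat H_*\Omega-H_*$ has $\|Z\|\lesssim\varepsilon/\gamma$. Let $\Lambda$ and $\hat\Lambda$ be the diagonal matrices of the eigenvalues with indices $s,\dots,t$, and put $M=\hat\Lambda\Omega-\Omega\Lambda$. The equations $SH_*=H_*\Lambda$ and $\hat S\hat H_*=\hat H_*\hat\Lambda$ give
$$Z\Lambda+\hat H_*M=\hat SZ+(\hat S-S)H_* .$$
In spectral norm, this identity shows $\|M\|=\|\hat H_*M\|\lesssim\varepsilon/\gamma$. Also $\hat H_*=\hat S\hat H_*\hat\Lambda^{-1}$, so $\|\hat H_*\|_{2,\infty}\lesssim\kappa$. In row norm, the same identity now gives, by (B.2) and Lemma A.1(iii),
$$\|Z\|_{2,\infty}\lesssim\kappa\|M\|+\kappa\|Z\|+\varepsilon\sqrt{r/p}\lesssim\kappa\varepsilon/\gamma.\qquad∎$$

### B.2 One concentration inequality

Let $F$ be the distribution on pairs of states given by $F(i,i')=\pi_iP_{ii'}$.

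**Lemma B.1.** *Let $f$ map pairs of states to matrices with at most $p$ rows and $p$ columns. Suppose $\|f\|\le p$ everywhere and $\|\mathbb E_Fff^\top\|,\|\mathbb E_Ff^\top f\|\le C_1p$. If $\varepsilon\le c$, then with probability at least $1-n^{-c_0-2}$,*
$$\Big\|\frac1n\sum_{t=0}^{n-1}f(X_t,X_{t+1})-\mathbb E_Ff\Big\|\lesssim\varepsilon .$$

*Proof.* Put $a=c_0+5$ and $\ell=1+\tau_*\lceil a\log_2n\rceil$. Each row of $P^{\ell-1}$ is within $n^{-a}$ of $\pi$ in total variation. The condition $\varepsilon\le c$ ensures $\ell\le n$ and $p/c_1\le n$.

Suppose first that $X_0\sim\pi$. Split the times into residue classes modulo $\ell$, and consider one class, of size $m\ge n/(2\ell)$. Given the earlier pairs in the class, each pair $(X_t,X_{t+1})$ has a law within $n^{-a}$ of $F$. Coupling one pair at a time, we can make the class equal to an i.i.d. sample from $F$, except with probability $mn^{-a}$.

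Apply matrix Bernstein to this sample with $b=2p$, $v=C_1p$ and $x=C\varepsilon$. Since $m\varepsilon^2/p\gtrsim\log n$ and $\varepsilon\le1$, a large enough $C$ makes the tail probability at most $n^{-a}$.

The full average is a convex combination of the class averages. So it is within $C\varepsilon$ of $\mathbb E_Ff$, except with probability $2n^{1-a}$. Any other initial distribution multiplies this probability by at most $1/\min_j\pi_j\le n$. ∎

### B.3 From counts to the Gram matrix

Let $E=\hat K-K$. The function $f(i,i')=pe_ie_{i'}^\top$ has both second moments equal to $p^2\Pi$. So Lemma B.1 gives $\|E\|\lesssim\varepsilon$.

Next let $G$ be a fixed matrix with $p$ rows, at most $r$ columns and $\|G\|_{2,\infty}=1$. The functions $p\mathbf 1\{i=j\}e_{i'}^\top G$ and $p\mathbf 1\{i'=j\}e_i^\top G$ satisfy $\|f\|\le p$ and $\mathbb E_F\|f\|^2\le p^2\pi_j$. Their centered averages are the $j$-th rows of $EG$ and $E^\top G$. By scaling and a union bound over $O(p)$ events, with high probability
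$$\|E\|\lesssim\varepsilon,\qquad\|EG\|_{2,\infty}+\|E^\top G\|_{2,\infty}\lesssim\varepsilon\|G\|_{2,\infty}\tag{B.4}$$
for all $G\in\{\mathbf 1_p,\ Rh_1,\ RH,\ KRh_1,\ KRH\}$.

The case $G=\mathbf 1_p$ shows that the row and column sums of $\hat K$ are $p\pi_j(1+O(\varepsilon))$. This gives the bound on $\hat\pi$ in (B.3), and hence $\|\hat R-R\|\lesssim\varepsilon$. It also gives $\|\hat P-P\|\lesssim\varepsilon$, because $\hat P=\operatorname{diag}(\hat K\mathbf 1_p)^{-1}\hat K$ and $P=\operatorname{diag}(K\mathbf 1_p)^{-1}K$.

The matrices $K,\hat K,R,\hat R$ and their transposes are nonnegative with bounded row and column sums. Left multiplication by any of them therefore increases $\|\cdot\|$ and $\|\cdot\|_{2,\infty}$ by at most a constant factor. Now telescope:
$$\hat S-S=(\hat R-R)K^\top KR+\hat RE^\top KR+\hat R\hat K^\top ER+\hat R\hat K^\top\hat K(\hat R-R).$$
Each term has spectral norm $O(\varepsilon)$, which completes (B.1). For (B.2), multiply on the right by $A$. Bound the outer terms using $\|\hat R-R\|\lesssim\varepsilon$, and the middle terms using (B.4) with $G=KRA$ and $G=RA$.

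Finally, $\hat K^\top\hat K=\hat K^\top K+K^\top E+E^\top E$. By Lemma A.1(iii),
$$\|\hat S\|_{2,\infty}\lesssim\|\hat K^\top\hat K\|_{2,\infty}\lesssim\|K\|_{2,\infty}+\|K^\top\|_{2,\infty}\|E\|+\|E\|^2\lesssim\kappa .$$
This completes (B.3). ∎

## C Proof of the Statistical Guarantees

Condition (1) gives $\kappa\lesssim\sqrt{r/p}$. For large $C$, it also makes $\eta$ smaller than any prescribed constant. We work on the event (B.1)–(B.3).

### C.1 SCORE normalization

Apply Theorem 1 with $q=2r$. If $r\ge2$, apply Theorem 2 with $(s,t)=(2,r)$, where $\sqrt p\,\Delta_*\gtrsim1$ by (d) and Lemma A.1(ii). Replace the last $r-1$ columns of $H$ by $H_*\Omega^\top$. This preserves orthonormality, the column space and the row norms. We obtain
$$\|\hat h_1-h_1\|_\infty\lesssim\eta/\sqrt{pr},\qquad\|\hat H-H\|_{2,\infty}\lesssim\eta/\sqrt p .$$
In particular, $\hat h_1(j)=h_1(j)(1+O(\eta))$.

Let $x_j=H^\top e_j/h_1(j)=(1,d_j)$ and $\hat x_j=(1,\hat d_j)$. Lemma A.1 gives $\|x_j\|\lesssim\sqrt r$. Hence
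$$\|\hat x_j-x_j\|=\frac{\big\|(\hat H-H)^\top e_j-(\hat h_1(j)-h_1(j))\,x_j\big\|}{\hat h_1(j)}\lesssim\eta .\tag{C.1}$$

### C.2 Vertices and weights

The matrices $H$ and $\Pi^{-1/2}V$ have the same column space, so $H=\Pi^{-1/2}VL$ for an invertible $L$. By Lemma A.1(ii), the singular values of $L$ are $\asymp r^{-1/2}$. Let $\beta$ be its first column. At an anchor $j$ of $k$, we have $h_1(j)=\pi_j^{-1/2}V_{jk}\beta_k$ and $V_{jk}\asymp r/p$. Thus $\beta_k\asymp1/r$. Define
$$a_j=\pi_j^{1/2}h_1(j)\asymp1/p,\qquad w_j(k)=\beta_kV_{jk}/a_j,\qquad B=\operatorname{diag}(\beta)^{-1}L .$$
Then $x_j=B^\top w_j$, the singular values of $B$ are $\asymp\sqrt r$, and its rows have the form $(1,b_k)$. Comparing first coordinates shows that $w_j$ is a probability vector. So the $d_j$ lie in the simplex with vertices $b_k$, and the anchors attain every vertex.

Let $\hat B$ have rows $(1,\hat b_k)$. Assumption 2 and (C.1) give $\|\hat B-B\|_{2,\infty}\lesssim\eta$. Hence $\|\hat B-B\|\lesssim\sqrt r\,\eta$ and $\|\hat B^{-1}\|\lesssim r^{-1/2}$. Step 3 of the algorithm therefore solves $\hat B^\top\hat w_j^*=\hat x_j$ exactly, and
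$$\hat B^\top(\hat w_j^*-w_j)=(\hat x_j-x_j)-(\hat B-B)^\top w_j .$$
The right side has norm $O(\eta)$, because $w_j$ is a probability vector. Let $w_j^+$ be the positive part of $\hat w_j^*$, and let $z_j=\|w_j^+\|_1$. Taking the positive part cannot increase the distance to $w_j$. Therefore
$$\|w_j^+-w_j\|\lesssim\eta/\sqrt r,\qquad z_j=1+O(\eta),\qquad\|\hat w_j-w_j\|_1\lesssim\eta .\tag{C.2}$$

### C.3 Error decomposition

Let $Y=V\operatorname{diag}(\beta)$. Its rows are $a_jw_j^\top$, its column sums are $\beta_k$, and its singular values are $\asymp(pr)^{-1/2}$. Row $j$ of $\hat Y$ is $\theta_ja_j(w_j^+)^\top$, where
$$\theta_j=\hat\pi_j^{1/2}\hat h_1(j)/(a_jz_j)=1+O(\eta).$$
So $\hat Y-Y=\operatorname{diag}(\theta_j-1)\,Y+\Gamma$, where $\|\Gamma\|_{2,\infty}\lesssim\eta/(p\sqrt r)$ by (C.2). It follows that
$$\sum_{j,k}|\hat Y_{jk}-Y_{jk}|\lesssim\eta,\qquad\|\hat Y-Y\|\lesssim\eta/\sqrt{pr}.\tag{C.3}$$
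Let $\hat\beta=\hat Y^\top\mathbf 1_p$, so that $\hat V=\hat Y\operatorname{diag}(\hat\beta)^{-1}$. Each $\hat\beta_k$ is positive, by (C.2) at an anchor of $k$.

### C.4 Proof of Theorem 3

*(i) Disaggregation distributions.* For the $k$-th columns,
$$\beta_k(\hat V_k-V_k)=(\hat Y_k-Y_k)-(\hat\beta_k-\beta_k)\hat V_k .$$
Hence $\|\hat V_k-V_k\|_1\le2\|\hat Y_k-Y_k\|_1/\beta_k$. Average over $k$, and use $\beta_k\asymp1/r$ and (C.3).

*(ii) Aggregation distributions.* Put $J=\hat Y(\hat Y^\top\hat Y)^{-1}$ and $U_0=U\operatorname{diag}(\beta)^{-1}$. By (C.3) and Lemma A.1(ii), both have norm $O(\sqrt{pr})$. Since $\hat U=\hat PJ\operatorname{diag}(\hat\beta)$ and $\hat Y^\top J=I$,
$$\hat U-U=(\hat P-U_0\hat Y^\top)\,J\operatorname{diag}(\hat\beta)+U_0\operatorname{diag}(\hat\beta-\beta).$$
Because $P=U_0Y^\top$, the bounds (B.1) and (C.3) give $\|\hat P-U_0\hat Y^\top\|\lesssim\eta$. Also $\|\hat\beta-\beta\|\le\sqrt p\,\|\hat Y-Y\|\lesssim\eta/\sqrt r$, so $\|\hat\beta\|\lesssim1/\sqrt r$. Thus $\|\hat U-U\|_F\lesssim\sqrt p\,\eta$. By Cauchy–Schwarz,
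$$\frac1p\sum_i\|\hat u_i-u_i\|_1\le\sqrt{r/p}\,\|\hat U-U\|_F\lesssim\sqrt r\,\eta .$$

*(iii) Anchor states.* By (C.2), choose $C'$ so that $\|\hat w_j-w_j\|_1\le C'\eta\le\delta_0$ for all $j$. An anchor of $k$ has $w_j(k)=1$, so it belongs to $\mathcal A$.

Since $\beta_k\asymp\nu_k$ and $a_j\asymp\pi_j$, we have $w_j(k)\asymp\zeta_j(k)$. For $j\notin\mathcal A^*$ and every $k$, this gives
$$1-w_j(k)=\sum_{k'\ne k}w_j(k')\asymp1-\zeta_j(k)\ge\delta .$$
For small $c'$, the left side exceeds $2\delta_0$. Then $\hat w_j(k)<1-\delta_0$ for every $k$, so $j\notin\mathcal A$. ∎

**Remark** (Exhaustive vertex search). The appendix of [1] uses a specific routine in place of Assumption 2. It picks the $r$ data points whose convex hull minimizes the largest distance to any $\hat d_j$. Theorem 3 covers this routine too, by the following condensed form of the argument there.

Let $\xi=\max_j\|\hat d_j-d_j\|\lesssim\eta$. Picking one anchor per meta-state achieves distance at most $2\xi$. So each $b_k$ is within $4\xi$ of a convex combination of the selected $d_j$. Since $\|B^{-1}\|\lesssim r^{-1/2}$, some selected $j$ has $1-w_j(k)\lesssim\xi/\sqrt r$. This is less than $1/2$, so different $k$ give different $j$. Finally, $\|\hat d_j-b_k\|\le\xi+2\|B\|(1-w_j(k))\lesssim\xi$, which is all that Section C.2 needs.

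## D Technical Proofs

**Proof of Lemma A.1.**

(i) By (c), $\sum_iU_{ik}\ge\sum_iU_{ik}^2\ge c_2p/r$. By (a), $\nu_k\asymp p^{-1}\sum_iU_{ik}$. Together with (b), these show that $\nu_k\asymp1/r$ and that the column sums of $U$ are $\asymp p/r$. Stationarity reads $\pi=V\nu$, so the row sums of $V$ are $\asymp r/p$.

(ii) The row and column sums give $\|U\|^2\lesssim p/r$ and $\|V\|^2\lesssim r/p$. Condition (c) gives the matching lower bounds. In $KR=(p\Pi U)(RV)^\top$, both factors have rank $r$. So its $r$ nonzero singular values are $\asymp\sqrt{p/r}\,\sqrt{r/p}=1$.

(iii) We have $K_{ij}\lesssim P_{ij}\le\max_kV_{jk}\lesssim r/p$. Each row and column of $K$ has sum $O(1)$, and hence squared length $O(r/p)$. The bound for $H$ follows from $H=RK^\top KRH\operatorname{diag}(\lambda_1,\dots,\lambda_r)^{-1}$.

(iv) Here $\asymp$ between matrices is entry-wise, a relation preserved by products of nonnegative matrices. By (a), $S\asymp P^\top P$. By (e), $U^\top PV\asymp\mu\mathbf 1_r\mathbf 1_r^\top$ for some $\mu>0$. Therefore
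$$S^2\asymp(P^\top P)^2=V(U^\top PV)U^\top P\asymp\mu\,(V\mathbf 1_r)(\mathbf 1_p^\top P)\asymp\frac{\mu r}{p}\,\mathbf 1_p\mathbf 1_p^\top .$$
The last step uses (i) and $\mathbf 1_p^\top P\asymp p\pi^\top P=p\pi^\top$. Since $h_1\ge0$ and $h_1=\lambda_1^{-2}S^2h_1$, all coordinates of $h_1$ are comparable. It is a unit vector, so they are $\asymp p^{-1/2}$. ∎

Condition (e) is used only to prove (iv). All three theorems therefore remain true if (e) is replaced by $h_1(j)\asymp p^{-1/2}$, which holds for example when $P$ is doubly stochastic.
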